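# Robust Equilibrium Learning via Regret and Path Length

Claude

*Autonomous unpublished manuscript*

We revisit the main convergence theorem of Zhou, Mertikopoulos, Moustakas, Bambos and Glynn: in a weighted monotone game, lazy online gradient descent (OGD) converges almost surely to the Nash equilibrium under unbiased, finite-variance feedback. We give a short proof from first principles. The usual regret bound implies that play travels only a finite expected distance while outside any given neighborhood of the equilibrium, and the triangle inequality then gives convergence. The proof uses no martingale convergence theorem, maximal inequality, differential equation or reciprocity condition. It also removes the Lipschitz hypothesis and applies to compact convex action sets of any finite dimension. We then derive the same authors' power control guarantees, correcting a choice of weights in their argument.

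*Key words:* monotone games; dual averaging; almost sure convergence; power management.

## 1. Introduction

A transmitter in a wireless network must choose its power from local measurements, and these fluctuate with the channel. In *Robust Power Management via Learning and Game Design*, Zhou, Mertikopoulos, Moustakas, Bambos and Glynn (henceforth ZMMBG)[1] show that transmitters who accumulate such measurements with decreasing weights still settle on the optimal power vector of the mean channel. Their guarantee rests on a general result, their Theorem 5, on the almost sure convergence of OGD in λ-monotone games.

That theorem is proved in seven steps, which combine convex duality, two martingale limit theorems and the theory of asymptotic pseudotrajectories. Later work dispenses with the continuous-time part, but still applies a supermartingale theorem to an energy function. Our aim is a proof in which the only passage from expectations to almost sure statements is this one: *a nonnegative series with finite expectation is finite almost surely.*

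### 1.1. Our Contributions and Related Work

1. **A Proof of Convergence without Martingales.** Theorem 1 below contains Theorem 5 of ZMMBG. It also contains their noiseless Theorem 4, whose proof for non-Lipschitz gradients they omit. A related theorem for general regularizers is due to Mertikopoulos and Zhou (2019, Theorem 4.7). The simplest earlier argument we know is that of Zhou et al. (2020, Theorem 4.1), which is written for optimization but transfers to games. We compare with it in Section 2.3.

   Our ingredients have clear precedents. Lemma 1 is the standard regret bound for lazy projection (Zinkevich 2003, Nesterov 2009). Passing from weighted summability to convergence by examining excursions is also classical (Alber et al. 1998, Bertsekas and Tsitsiklis 2000). Mairal (2013, Lemma A.6) does so for random sequences whose increments are almost surely bounded by a multiple of the step size. Orabona (2020) and Li and Milzarek (2022) allow unbounded noise, which they control by martingale convergence.

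   Two further works are especially close. Wang et al. (2017, Theorem 2.2 of the arXiv version) apply the same conditional bound on step lengths as we do, one excursion at a time.[2] Mertikopoulos and Zhou (2019), in studying convergence speed, bound the expected distance traveled until play first reaches a neighborhood of equilibrium. Our observation is that one such bound, taken over *all* times spent outside the neighborhood, replaces the limit theory in the convergence proof.

2. **Power Control with Corrected Weights.** Theorem 2 recovers Theorems 6 and 7 of ZMMBG. The weights proposed in their Lemma 3 do not always make the designed games monotone (Appendix C), so we construct weights that do. This is the classical diagonal stability property of M-matrices (Berman and Plemmons 1994, Chapter 6), and we include its proof.

## 2. Model, Background, Motivation

We first fix the games and the algorithm, and then describe what the existing proofs require.

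### 2.1. Setup

Each player $i\in\{1,\dots,N\}$ has a nonempty compact convex action set $\mathcal X_i\subset\mathbf R^{n_i}$ (in ZMMBG, $n_i=1$) and a continuous utility $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. The gradient $v_i(\mathbf x)=\nabla_{x_i}u_i(\mathbf x)$ exists and is continuous on $\mathcal X$. We write $\mathbf v=(v_1,\dots,v_N)$.

Given weights $\lambda\in\mathbf R^N_{++}$, we use throughout the inner product and norm
$$\langle \mathbf x,\mathbf y\rangle=\sum_{i=1}^N\lambda_i\,x_i\cdot y_i,\qquad \|\mathbf x\|^2=\langle\mathbf x,\mathbf x\rangle .$$

**DEFINITION 1.** The game is *λ-monotone* if $\langle \mathbf v(\mathbf x)-\mathbf v(\mathbf x'),\mathbf x-\mathbf x'\rangle<0$ for all distinct $\mathbf x,\mathbf x'\in\mathcal X$. A profile $\mathbf x^*$ is a *Nash equilibrium* if each $x_i^*$ maximizes $u_i(\cdot,\mathbf x^*_{-i})$ over $\mathcal X_i$.

A λ-monotone game has exactly one Nash equilibrium (Rosen 1965).

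### 2.2. Online Gradient Descent under Imperfect Information

Let $\Pi$ apply to each player's component the Euclidean projection onto $\mathcal X_i$. Since $\mathcal X$ is a product, $\Pi\mathbf y$ is also the point of $\mathcal X$ nearest to $\mathbf y$ in the weighted norm. It therefore has the two usual properties[3]
$$\langle \mathbf y-\Pi\mathbf y,\ \mathbf z-\Pi\mathbf y\rangle\le0\quad(\mathbf z\in\mathcal X),\qquad\quad \|\Pi\mathbf y-\Pi\mathbf y'\|\le\|\mathbf y-\mathbf y'\|. \tag{1}$$

**Algorithm 1 (OGD).** Fix an initial score $\mathbf Y^0$ and deterministic step sizes $\alpha_t>0$. For $t=0,1,2,\dots$:

1. Play $\mathbf X^t=\Pi\mathbf Y^t$ and observe a noisy gradient $\tilde{\mathbf v}^t$.
2. Set $\mathbf Y^{t+1}=\mathbf Y^t+\alpha_t\tilde{\mathbf v}^t$.

**ASSUMPTION 1.** *There is a constant $\sigma>0$ such that, for every $t$, almost surely*
$$\mathbf E[\tilde{\mathbf v}^t\mid \mathbf X^t]=\mathbf v(\mathbf X^t),\qquad \mathbf E[\|\tilde{\mathbf v}^t\|^2\mid \mathbf X^t]\le\sigma^2 .$$

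**REMARK 1.** Assumption 2 of ZMMBG imposes these conditions given the whole history of play. It implies ours by the tower property and the equivalence of norms (see also Appendix B).

### 2.3. Motivation of the Paper

The existing proofs show that an energy, the Fenchel coupling $F(\mathbf x^*,\mathbf Y^t)$, tends to zero. After a one-step inequality for $F$, the argument of Zhou et al. (2020) has four parts:

1. Play returns infinitely often to every neighborhood of $\mathbf x^*$, by the martingale law of large numbers and Doob's theorem.
2. The energy converges almost surely, by Gladyshev's supermartingale lemma.
3. The energy tends to zero along any subsequence on which play tends to $\mathbf x^*$. This is the *reciprocity* condition.
4. The energy dominates a multiple of $\|\mathbf X^t-\mathbf x^*\|^2$.

The first two parts can be shortened by citing Robbins and Siegmund (1971), but the supermartingale convergence theorem then sits inside the citation. The third part holds for intervals and fails for a disk (Appendix A).

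We keep only the one-step inequality and the nonnegativity of the energy. We never need to know that the energy converges.

## 3. Almost Sure Convergence of Online Gradient Descent

This section contains the entire proof. It starts from a deterministic inequality.

### 3.1. The Regret Bound

**LEMMA 1.** *Let $\mathbf y^0,\mathbf y^1,\dots$ be arbitrary, and put $\mathbf x^t=\Pi\mathbf y^t$ and $\delta^t=\mathbf y^{t+1}-\mathbf y^t$. For every $\mathbf p\in\mathcal X$ and every $T$,*
$$2\sum_{t<T}\langle\delta^t,\mathbf p-\mathbf x^t\rangle\le\|\mathbf y^0-\mathbf p\|^2+\sum_{t<T}\|\delta^t\|^2 .$$

*Proof:* Put $\mathbf r^t=\mathbf y^t-\mathbf x^t$ and $D_t=\|\mathbf y^t-\mathbf p\|^2-\|\mathbf r^t\|^2$. Then $D_t\ge0$, because $\mathbf x^t$ is a nearest point. Expanding squares gives
$$\begin{aligned}
\|\mathbf y^{t+1}-\mathbf p\|^2-\|\mathbf y^t-\mathbf p\|^2&=2\langle\mathbf y^t-\mathbf p,\delta^t\rangle+\|\delta^t\|^2,\\
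\|\mathbf r^{t+1}\|^2-\|\mathbf r^t\|^2&\ge2\langle\mathbf r^t,\ \delta^t-(\mathbf x^{t+1}-\mathbf x^t)\rangle\ \ge\ 2\langle\mathbf r^t,\delta^t\rangle,
\end{aligned}$$
where the last step is (1). Subtracting, $D_{t+1}-D_t\le-2\langle\delta^t,\mathbf p-\mathbf x^t\rangle+\|\delta^t\|^2$. Sum over $t<T$, and use $D_T\ge0$ and $D_0\le\|\mathbf y^0-\mathbf p\|^2$. ∎

### 3.2. Convergence Analysis

**THEOREM 1.** *Consider a λ-monotone game with Nash equilibrium $\mathbf x^*$. Suppose that:*

1. *The feedback satisfies Assumption 1.*
2. *The step sizes satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

*Then, for every $\mathbf Y^0$, the iterates of Algorithm 1 satisfy $\mathbf X^t\to\mathbf x^*$ almost surely.*

*Proof:* There are three steps.

1. **The weighted gaps are summable.** Let $g(\mathbf x)=\langle\mathbf v(\mathbf x),\mathbf x^*-\mathbf x\rangle$. For $\mathbf x\ne\mathbf x^*$, monotonicity and the players' first-order conditions at $\mathbf x^*$ give
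$$g(\mathbf x)>\langle\mathbf v(\mathbf x^*),\mathbf x^*-\mathbf x\rangle\ge0 .$$
Apply Lemma 1 to $\mathbf Y^t$ with $\mathbf p=\mathbf x^*$, take expectations, and let $T\to\infty$. By Assumption 1,
$$\sum_t\alpha_t\,\mathbf E[g(\mathbf X^t)]\le K:=\tfrac12\|\mathbf Y^0-\mathbf x^*\|^2+\tfrac12\sigma^2\sum_t\alpha_t^2<\infty. \tag{2}$$

2. **The path has finite length away from $\mathbf x^*$.** Fix $\epsilon>0$ and set
$$I_t=\mathbf 1\{\|\mathbf X^t-\mathbf x^*\|\ge\epsilon\},\qquad \ell_t=\|\mathbf X^{t+1}-\mathbf X^t\| .$$
By continuity and compactness, there is a constant $c>0$ with $g(\mathbf X^t)\ge cI_t$ for all $t$. By (1), $\ell_t\le\alpha_t\|\tilde{\mathbf v}^t\|$, so $\mathbf E[\ell_t^2\mid\mathbf X^t]\le\sigma^2\alpha_t^2$ and hence $\mathbf E[\ell_t\mid\mathbf X^t]\le\sigma\alpha_t$. Since $I_t$ is a function of $\mathbf X^t$, these bounds and (2) give
$$\mathbf E\sum_tI_t\alpha_t\le\frac Kc,\qquad \mathbf E\sum_tI_t\ell_t\le\frac{\sigma K}c,\qquad \mathbf E\sum_t\ell_t^2\le2K. \tag{3}$$
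All three series are therefore finite almost surely. Fix an outcome for which they are.

3. **Late excursions are short.** The first series is finite while $\sum_t\alpha_t=\infty$, so $I_t=0$ infinitely often. For large $t$, let $s=s(t)$ be the largest $s<t$ with $I_s=0$. Then $s(t)\to\infty$. As $I_k=1$ for $s<k<t$, the triangle inequality gives
$$\|\mathbf X^t-\mathbf x^*\|\le\|\mathbf X^s-\mathbf x^*\|+\sum_{k=s}^{t-1}\ell_k\le\epsilon+\ell_s+\sum_{k>s}I_k\ell_k .$$
The last sum tends to zero because the second series is finite, and $\ell_s\to0$ because the third is. Thus $\limsup_t\|\mathbf X^t-\mathbf x^*\|\le\epsilon$ almost surely. Taking $\epsilon=1,\frac12,\frac13,\dots$ completes the proof. ∎

**REMARK 2.** Theorem 5 of ZMMBG assumes in addition that $\mathbf v$ is Lipschitz, that $\alpha_t$ is non-increasing and that $n_i=1$. None of these was used. Their Theorem 4 follows by taking $\tilde{\mathbf v}^t=\mathbf v(\mathbf X^t)$, which is bounded on $\mathcal X$.

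**REMARK 3.** Martingales usually enter because the noise increments are not absolutely summable, so one must show that they cancel. By (3), the moves made from outside the $\epsilon$-ball *are* absolutely summable. Of the moves made from inside, only the most recent one matters.

## 4. Theoretical Guarantees for Power Control

We now apply Theorem 1 to the two power control schemes of ZMMBG. Static channels are the special case of a degenerate channel distribution.

### 4.1. The Two Variants and Their Mean Channels

Link $i$ has a target signal-to-interference-and-noise ratio $r_i^*>0$ and a power range $\mathcal P_i=[0,p_i^{\max}]$. Let $\mathcal P=\prod_i\mathcal P_i$. The pairs $(\mathbf G^t,\eta^t)$ of gain matrices and noise vectors are i.i.d. over time. Their entries are nonnegative with finite second moments, and $G_{ii}^t>0$.

Both schemes are Algorithm 1 on $\mathcal P$, with iterates $\mathbf P^t$ and step sizes $\alpha_t=1/(t+1)$. **Variant A** uses the feedback
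$$\tilde v_i^t=r_i^*\Big(\sum_{j\ne i}G_{ij}^tP_j^t+\eta_i^t\Big)-G_{ii}^tP_i^t .$$
**Variant B** uses this quantity divided by $G_{ii}^t$. For Variant B we assume, as ZMMBG do, that each $G_{ii}^t$ is almost surely bounded below by a positive constant.

The *mean channel* $(W,\gamma)$ has $W_{ii}=0$. Its other entries, and the scale factors $\kappa_i>0$, are as follows.

| | $W_{ij}\ (j\ne i)$ | $\gamma_i$ | $\kappa_i$ |
|---|---|---|---|
| Variant A | $r_i^*\,\mathbf E[G_{ij}]/\mathbf E[G_{ii}]$ | $r_i^*\,\mathbf E[\eta_i]/\mathbf E[G_{ii}]$ | $\mathbf E[G_{ii}]$ |
| Variant B | $r_i^*\,\mathbf E[G_{ij}/G_{ii}]$ | $r_i^*\,\mathbf E[\eta_i/G_{ii}]$ | $1$ |

**DEFINITION 2.** The channel is *mean feasible* if the spectral radius satisfies $\rho(W)<1$.[4] Its *optimal power vector* is then $\mathbf p^*=(\mathbf I-W)^{-1}\gamma$.

For Variants A and B, this is what ZMMBG call Type-I and Type-II mean feasibility, respectively.

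### 4.2. Almost Sure Convergence to the Optimal Power Vector

The next lemma supplies the weights.

**LEMMA 2.** *If $W$ has nonnegative entries and $\rho(W)<1$, there is $\mu\in\mathbf R^N_{++}$ such that $\sum_i\mu_iz_i\,((\mathbf I-W)\mathbf z)_i>0$ for all $\mathbf z\ne0$.*

*Proof:* The vectors $\mathbf a=\sum_{k\ge0}W^k\mathbf 1$ and $\mathbf b=\sum_{k\ge0}(W^\top)^k\mathbf 1$ are positive and satisfy $W\mathbf a=\mathbf a-\mathbf 1$ and $W^\top\mathbf b=\mathbf b-\mathbf 1$. Put $\mu_i=b_i/a_i$ and $w_i=z_i/a_i$. Since $2w_iw_j\le w_i^2+w_j^2$,
$$\begin{aligned}
\sum_{i,j}\mu_iz_iW_{ij}z_j=\sum_{i,j}b_iW_{ij}a_j\,w_iw_j&\le\frac12\sum_i\big(b_i(a_i-1)+a_i(b_i-1)\big)w_i^2\\
&<\sum_ia_ib_iw_i^2=\sum_i\mu_iz_i^2 .\qquad∎
\end{aligned}$$

**THEOREM 2.** *For either variant, if the channel is mean feasible and $\mathbf p^*\in\mathcal P$, then $\mathbf P^t\to\mathbf p^*$ almost surely.*

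*Proof:* The pair $(\mathbf G^t,\eta^t)$ is independent of $\mathbf P^t$. Hence $\mathbf E[\tilde{\mathbf v}^t\mid\mathbf P^t]=\mathbf v(\mathbf P^t)$, where
$$v_i(\mathbf p)=-\kappa_i\big((\mathbf I-W)(\mathbf p-\mathbf p^*)\big)_i .$$
The feedback is affine in the bounded vector $\mathbf P^t$, with square-integrable i.i.d. coefficients. So Assumption 1 holds.

Give link $i$ the utility $u_i=-v_i^2/(2\kappa_i)$. Since $W_{ii}=0$, we have $\partial u_i/\partial p_i=v_i$. Since $u_i\le0=u_i(\mathbf p^*)$, the profile $\mathbf p^*$ is a Nash equilibrium. By Lemma 2, the game is λ-monotone with $\lambda_i=\mu_i/\kappa_i$. Theorem 1 now applies. ∎

## 5. Conclusion

The proof of Theorem 1 used two properties of the algorithm: its expected step-weighted regret is bounded, and its moves have conditional second moment of order $\alpha_t^2$. Any learning rule with these properties converges for the same reason.

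Strict monotonicity was used to make $g$ positive away from one point. We make no claim about convergence to a single point when there are several solutions, a case that Zhou et al. (2020) treat for optimization problems.

## Endnotes

1. All numbering refers to the preprint of ZMMBG, which treats lazy OGD. The journal article of the same title treats eager OGD in weighted strongly monotone games, with convergence in mean square. Our comments concern the preprint only.

2. To our recollection, a convergence lemma under this conditional bound also appears in the work of Culioli and Cohen (1990). We claim no novelty for the excursion principle itself.

3. The first property is the first-order condition for a nearest point. Adding its instances for $(\mathbf y,\mathbf z=\Pi\mathbf y')$ and $(\mathbf y',\mathbf z=\Pi\mathbf y)$ gives $\|\Pi\mathbf y-\Pi\mathbf y'\|^2\le\langle\mathbf y-\mathbf y',\Pi\mathbf y-\Pi\mathbf y'\rangle$. The second property follows by Cauchy–Schwarz.

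4. This is the criterion of Foschini and Miljanic (1993), which ZMMBG use to define $\mathbf p^*$. For $\gamma>0$ it is equivalent to the targets being attainable, that is, to $\mathbf p\ge W\mathbf p+\gamma$ for some $\mathbf p\ge0$. Indeed, such a $\mathbf p$ is positive and has $W\mathbf p\le\theta\mathbf p$ for some $\theta<1$, so $\rho(W)\le\theta$. Conversely, take $\mathbf p=\sum_kW^k\gamma$.

## Appendix. Auxiliary Examples

These examples support comments made in the text. No proof depends on them.

### A. Reciprocity Fails on a Disk

For Euclidean projection, the Fenchel coupling is
$$F(\mathbf p,\mathbf y)=\tfrac12\big(\|\mathbf y-\mathbf p\|^2-\|\mathbf y-\Pi\mathbf y\|^2\big),$$
which is half the quantity $D_t$ of Lemma 1. Take one player with $\lambda=1$ whose action set is the unit disk. Let $\mathbf p=(1,0)$ and $\mathbf y_n=n^2(\cos\frac1n,\sin\frac1n)$. Then $\Pi\mathbf y_n\to\mathbf p$, but $F(\mathbf p,\mathbf y_n)=n^2(1-\cos\frac1n)\to\frac12$.

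### B. The Noise Need Not Be a Martingale Difference Sequence

Take one player with $\mathcal X=[0,1]$, $v(x)=-1-x$ and $Y^0=0$. Toss a single fair coin $\zeta=\pm\frac12$, and let $\tilde v^t=v(X^t)+\zeta$ for every $t$. Then $X^t=0$ always, so the feedback is unbiased given $X^0,\dots,X^t$. Yet the accumulated noise $\sum_t\alpha_t\zeta$ diverges.

The martingale proofs therefore implicitly take the history to include the scores $\mathbf Y^t$. Theorem 1 covers both readings of the hypothesis.

### C. The Weights Must Depend on the Interference

Take a static channel with two links, $r_i^*=\eta_i=G_{ii}=1$, $G_{12}=3$ and $G_{21}=\frac1{10}$, with power ranges large enough to contain $\mathbf p^*$. The channel is feasible, since $\rho(W)=\sqrt{0.3}$.

Lemma 3 of ZMMBG prescribes $\lambda=(1,1)$ for both variants. For $\mathbf p-\mathbf p'=(h,h)$ with $h\neq0$, however,
$$\langle\mathbf v(\mathbf p)-\mathbf v(\mathbf p'),\mathbf p-\mathbf p'\rangle=1.1\,h^2>0 .$$
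So the game is not monotone with those weights, although it is with the weights of Lemma 2. The algorithms do not involve $\lambda$ and are unaffected by the change.
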